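# The Four-Point Condition and the Hardness of Weighted Clique-Free t-Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far Kobayashi's results on weighted triangle-free 2-matchings in subcubic graphs extend to $K_{t+1}$-free $t$-matchings. We show that the limit is given by the four-point condition of tree metrics, applied to the negated weights on each $(t+1)$-clique. Every rational weighting of $K_{t+1}$ that violates this condition, after a large enough constant is added to it, makes the problem NP-hard to approximate within some constant factor in graphs of maximum degree $t+1$. If the condition holds on every $(t+1)$-clique, the problem in such graphs is solvable in polynomial time. Moreover, in simple graphs of arbitrary degree, the maximum weight is an M-concave function of the degree sequence if and only if the condition holds on every $(t+1)$-clique.

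## 1 Introduction

### 1.1 Previous works

Let $t\ge 2$ be an integer. An edge set of a simple graph is a *$t$-matching* if it has at most $t$ edges at each vertex. It is *$K_{t+1}$-free* if it contains no complete graph on $t+1$ vertices. The *weighted $K_{t+1}$-free $t$-matching problem* asks for such an edge set of maximum weight. For a weighted graph $(G,w)$, let $J_t(G)$ be the set of degree sequences $d_M$ of $K_{t+1}$-free $t$-matchings $M$, and define
$$f_t(x)=\max\{w(M)\mid M\text{ is a $K_{t+1}$-free $t$-matching},\ d_M=x\}\qquad (x\in J_t(G)).$$

The case $t=2$ is the weighted triangle-free 2-matching problem. In subcubic graphs, it was solved by Hartvigsen and Li [9]. Kobayashi [11] obtained a steepest ascent algorithm from the following result.

**Theorem 1.1** (Kobayashi [11]). *In a simple subcubic graph with arbitrary nonnegative weights, $f_2$ can be evaluated in polynomial time and is an M-concave function on a constant-parity jump system.*

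For $t=2$, the degree bound is now known to be unnecessary. Kobayashi [12] proved M-concavity in all simple graphs, and Mömke [16] recently gave a polynomial-time algorithm.

For $t\ge3$, Kobayashi, Szabó, and Takazawa [14] proved that $J_t(G)$ is a constant-parity jump system. Polynomial-time algorithms for the unweighted problem are given in [2, 15] for maximum degree $t+1$, and in [10] for fixed $t$ and maximum degree $2t-1$.

Paluch and Wasylkiewicz [19] solved the weighted problem for maximum degree $t+1$ when the weights are *vertex-induced* on every forbidden subgraph, that is, of the form $w(uv)=\pi(u)+\pi(v)$ there. They also suggested that M-concavity should hold under these two assumptions, in a setting where $K_{t,t}$ is forbidden as well.

The vertex-induced assumption comes from the study of bicliques. The weighted square-free 2-matching problem is NP-hard (see [1, 7]). In a bipartite graph, weighted $K_{t,t}$-free $t$-matchings induce an M-concave function exactly when the weights are vertex-induced on every $K_{t,t}$ [14].

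### 1.2 Our results

We show that for cliques the boundary is given by a weaker condition. We say that $w$ satisfies the *four-point condition* on a clique $K$ if
$$w(ab)+w(cd)\ \ge\ \min\{w(ac)+w(bd),\ w(ad)+w(bc)\}\tag{1}$$
for all distinct $a,b,c,d\in K$. For $-w$, this is the inequality that characterizes tree metrics [4]. It is also the exchange axiom of valuated matroids of rank two [5].

The condition is vacuous on a triangle, and vertex-induced weights satisfy it with equality. For another example, give weight 2 to two disjoint edges of $K_4$ and weight 1 to the other four. This weighting satisfies (1) and is not vertex-induced. If the values 1 and 2 are interchanged, (1) fails.

Our first result is that every violation of (1) leads to a hard problem.

**Theorem 1.2.** *Let $t\ge3$, and let $\omega$ be a rational weighting of $K_{t+1}$ that violates the four-point condition. For every sufficiently large rational $\lambda$, there is $\varepsilon>0$ such that the weighted $K_{t+1}$-free $t$-matching problem is NP-hard to approximate within a factor of $1-\varepsilon$. This holds for positively weighted graphs of maximum degree $t+1$ whose $(t+1)$-cliques are vertex-disjoint copies of $(K_{t+1},\omega+\lambda)$.*

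Adding $\lambda$ to all weights does not affect (1). Some shift is necessary, because a clique with an edge of weight zero can be broken at no cost.

**Corollary 1.3.** *For every $t\ge3$ and all rationals $0<\alpha<\beta$, the problem is NP-hard to approximate within some constant factor in graphs of maximum degree $t+1$ with all weights in $\{\alpha,\beta\}$.*

This lower bound is matched by an extension of the algorithm in [19].

**Theorem 1.4.** *Let $t\ge2$. If $G$ has maximum degree at most $t+1$ and $w$ satisfies the four-point condition on every $(t+1)$-clique, then a maximum weight $K_{t+1}$-free $t$-matching can be found in polynomial time.*

The two theorems give a dichotomy. Let $\Omega$ be a set of rational weightings of $K_{t+1}$ that is closed under adding positive rational constants. Consider graphs of maximum degree at most $t+1$ whose $(t+1)$-cliques carry weightings from $\Omega$. If every member of $\Omega$ satisfies (1), the problem is polynomially solvable. Otherwise it has no polynomial-time approximation scheme unless P = NP.

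The same condition is the exact limit of the M-concavity in Theorem 1.1. Here we need no bound on the degrees, and the cliques may overlap arbitrarily.

**Theorem 1.5.** *Let $t\ge2$, and let $(G,w)$ be a simple graph with real weights. Then $f_t$ is an M-concave function on a constant-parity jump system if and only if $w$ satisfies the four-point condition on every $(t+1)$-clique of $G$.*

The case $t=2$ is the theorem of [12], and the case $w=0$ is the theorem of [14] for cliques. Thus the triangle is the only clique for which arbitrary weights are admissible. We do not determine the complexity of the problem under (1) when $t\ge 3$ and the maximum degree exceeds $t+1$.

Section 2 contains definitions and an example in which steepest ascent fails. We prove Theorem 1.2 and Corollary 1.3 in Section 3, Theorem 1.4 in Section 4, and Theorem 1.5 in Section 5.

## 2 Preliminaries

### 2.1 Clique-free t-matchings

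Graphs are simple unless stated otherwise. For an edge set $F$ of $G=(V,E)$, let $d_F(v)$ be the number of edges of $F$ at $v$. Let $F[v]$ be the set consisting of $v$ and its neighbors in $(V,F)$. We identify a clique $K$ with its vertex set and write $E(K)$ for its edge set. The symbol $\triangle$ denotes symmetric difference, and $S+u$ and $S-u$ denote the addition and removal of one element.

If a $t$-matching $M$ contains all edges of a $(t+1)$-clique, then this clique is a connected component of $(V,M)$.

### 2.2 M-concave functions

Let $\chi_u\in\mathbf Z^V$ be the unit vector of $u$. For $x,y\in\mathbf Z^V$, the *$(x,y)$-increments* are the vectors $\chi_u$ with $x(u)<y(u)$ and the vectors $-\chi_u$ with $x(u)>y(u)$.

**Definition 2.1** (Murota [17]). Let $J\subseteq\mathbf Z^V$ be nonempty. A function $f:J\to\mathbf R$ is *M-concave on a constant-parity jump system* if it has the following property.

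**(M-EXC)** Whenever $x,y\in J$ and $s$ is an $(x,y)$-increment, some $(x+s,y)$-increment $s'$ satisfies $x+s+s'\in J$, $y-s-s'\in J$, and
$$f(x)+f(y)\le f(x+s+s')+f(y-s-s').$$

The domain of such a function is a jump system in the sense of [3]. On a finite domain, an M-concave function is maximized by *steepest ascent*, which moves to a best point within $\ell_1$-distance two as long as this increases the value [17]. The algorithm of [11] is steepest ascent for $f_2$, started at $0$. For $t\ge3$, this method fails even if the values of $f_t$ are given.

**Example 2.2.** Take four vertices $a,b,c,d$ of $K_{t+1}$, and attach pendant edges $aa',bb',cc',dd'$. Set
$$w(ab)=6,\quad w(cd)=7,\quad w(aa')=w(bb')=1,\quad w(cc')=w(dd')=3.$$
Let $H$ be the set of the other edges, each of weight 22.

Steepest ascent from $0$ first collects $H$, and every better solution contains $H$. It then adds $cd$. A solution containing $H+cd$ and one containing $H+ab$ have degree sequences at distance four. Hence the algorithm adds $aa'$ and $bb'$ and stops with value $w(H)+9$. However, $H+ab+cc'+dd'$ has weight $w(H)+12$.

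## 3 Hardness when the four-point condition fails

In this section, we prove Theorem 1.2. In a *3CNF-5 formula*, each clause has three literals on distinct variables, and each variable occurs in exactly five clauses.

**Theorem 3.1** (Feige [6]). *For some $\eta>0$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment falsifies at least an $\eta$-fraction of the clauses.*

### 3.1 Construction

Let $a,b,c,d$ be vertices of $K_{t+1}$ for which $\omega$ violates (1), and call them *ports*. Put
$$\sigma_0=\omega(ab)+\omega(cd),\quad \sigma_1=\omega(ac)+\omega(bd),\quad \sigma_2=\omega(ad)+\omega(bc),$$
so that $\sigma_0<\min\{\sigma_1,\sigma_2\}$. For a port $p$, define
$$\pi(p)=\frac12\sum_{q\in\{a,b,c,d\}-p}\omega(pq)-\frac{\sigma_1+\sigma_2}{4}.$$
Then
$$\omega(pq)-\pi(p)-\pi(q)=\begin{cases}0&\text{if }pq\in\{ab,cd\},\\ (\sigma_1-\sigma_0)/2&\text{if }pq\in\{ac,bd\},\\ (\sigma_2-\sigma_0)/2&\text{if }pq\in\{ad,bc\}.\end{cases}\tag{2}$$

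Suppose that we are given a 3CNF-5 formula with $m$ clauses. Order the five occurrences of each variable cyclically, and let $i^+$ be the successor of occurrence $i$. We construct a graph $G=(V,E)$ with two distinguished vertex sets $U$ and $W$.

1. For each occurrence $i$, take a copy $Q_i$ of $K_{t+1}$ with ports $a_i,b_i,c_i,d_i$.
2. For each $i$, add a vertex $\rho_i\in W$ adjacent to $b_i$ and $d_{i^+}$.
3. For each $i$, add paths $(a_i,a_i',a_i'')$ and $(c_i,c_i',c_i'')$, where $a_i',c_i'\in W$ and $a_i'',c_i''\in U$. Put $(u_i,\bar u_i)=(a_i'',c_i'')$ if the occurrence is positive, and $(u_i,\bar u_i)=(c_i'',a_i'')$ otherwise.
4. For each clause, with occurrences $i,j,k$, add three vertices $g,g',g''\in W$. Join $g$ to $u_i,u_j,u_k$. Join $g'$ to $u_i,\bar u_i,u_j,\bar u_j$. Join $g''$ to $u_j,\bar u_j,u_k,\bar u_k$.
5. Each vertex of $U\cup W$ now has degree at most $4\le t+1$. Raise its degree to $t+1$ by attaching pendant edges.

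Let $Z$ consist of $U$, $W$, and all ports. The vertices of $Z$ have degree $t+1$, and all other vertices have degree at most $t$. No edge added in steps 2–5 lies in a triangle, so the $Q_i$ are the only $(t+1)$-cliques.

Define $\varphi(p)=\pi(p)+\lambda/4$ on each copy of a port $p$. Let $\varphi=\lambda/4$ on $U$, $\varphi=3\lambda/4$ on $W$, and $\varphi=0$ outside $Z$. The weights are $\omega+\lambda$ on each $Q_i$, $\varphi(u)+\varphi(v)$ on each edge $uv$ of steps 2–4, and $\lambda$ on each edge of step 5.

The *slack* of an edge is
$$\operatorname{sl}(uv)=\begin{cases}w(uv)-\varphi(u)-\varphi(v)-\lambda/2&\text{if $uv$ lies in some $Q_i$},\\ w(uv)-\varphi(u)-\varphi(v)&\text{otherwise.}\end{cases}$$
Between two ports, the slack is given by (2). A clique edge $pv$ with exactly one port $p$ has slack $\omega(pv)-\pi(p)+\lambda/4$. A clique edge $uv$ with no port has slack $\omega(uv)+\lambda/2$. Hence the following holds for all sufficiently large $\lambda>0$.

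**(A)** The function $\varphi$ is positive on $Z$. The edges $a_ib_i$ and $c_id_i$ and the edges of steps 2–4 have slack zero. All other edges have positive slack.

In particular, all weights are positive.

### 3.2 Proof for Theorem 1.2

Fix a rational $\lambda>0$ satisfying (A). An edge set $M$ is a $K_{t+1}$-free $t$-matching if and only if $F=E\setminus M$ covers every vertex of $Z$ and meets every $E(Q_i)$. Put $B=\sum_{v\in Z}\varphi(v)+3m\lambda/2$. For such an $F$, we have
$$w(F)=B+\sum_{e\in F}\operatorname{sl}(e)+\sum_{v\in Z}\varphi(v)\bigl(d_F(v)-1\bigr)+\frac\lambda2\sum_i\bigl(|F\cap E(Q_i)|-1\bigr),\tag{3}$$
and every summand is nonnegative.

A *defect* of $F$ is one of the following:

- an edge of $F$ with positive slack;
- a vertex $v\in Z$ with $d_F(v)\ge2$;
- a clique $Q_i$ containing at least two edges of $F$.

By (A) and (3), each defect contributes at least $\delta$ to $w(F)-B$, where $\delta>0$ depends only on $\omega$ and $\lambda$. If there is no defect, then $w(F)=B$.

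Suppose first that the formula has a satisfying assignment. For each occurrence $i$, put into $F$ the edges
$$\begin{array}{ll}c_id_i,\ a_ia_i',\ c_i'c_i'',\ \rho_ib_i&\text{if its variable is true},\\ a_ib_i,\ c_ic_i',\ a_i'a_i'',\ \rho_id_{i^+}&\text{if its variable is false}.\end{array}$$
Apart from the clause vertices, exactly one vertex of $Z$ is uncovered for each occurrence $i$. It is $u_i$ if the literal is true and $\bar u_i$ otherwise. In each clause, match $g$ to the uncovered vertex of a true literal. Match $g'$ and $g''$ to the uncovered vertices of the other two literals, in their order in the clause. The resulting $F$ has no defect, so the optimal value is $w(E)-B$.

Conversely, let $F$ be the complement of any $K_{t+1}$-free $t$-matching. The *gadget* of a variable consists of the vertices created in steps 1–3 for its occurrences, with their pendant edges. The gadget of a clause consists of its three vertices, with their pendant edges. Every defect belongs to exactly one gadget.

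Consider a variable whose gadget has no defect. Each of its cliques $Q_i$ contains exactly one edge of $F$, which is $a_ib_i$ or $c_id_i$. If $c_id_i\in F$, then $b_i$ must be covered by $\rho_ib_i$. Thus $\rho_id_{i^+}\notin F$, and so $c_{i^+}d_{i^+}\in F$. Hence the five cliques make the same choice. Set the variable to true if they choose the edges $c_id_i$, and to false otherwise. Set the remaining variables arbitrarily.

Now consider a clause such that its own gadget and those of its three variables have no defect. Then $gu_i\in F$ for one of its occurrences $i$. If $u_i=a_i''$, we obtain successively
$$a_i'a_i''\notin F,\qquad a_ia_i'\in F,\qquad a_ib_i\notin F,$$
so the variable is true. In the same way, the variable is false if $u_i=c_i''$. In both cases the clause is satisfied.

Therefore the number of falsified clauses is at most five times the number of defects. If every assignment falsifies at least $\eta m$ clauses, the optimal value is at most $w(E)-B-\delta\eta m/5$. Since $w(E)=O(m)$, Theorem 3.1 completes the proof. ∎

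*Proof for Corollary 1.3.* Let $\omega(ab)=\omega(cd)=0$, and let $\omega=\beta-\alpha$ on all other edges. Then $\pi=0$, and (A) holds for every $\lambda>0$. With $\lambda=\alpha$, all weights in the construction belong to $\{\alpha,\beta\}$. ∎

The same reduction shows that evaluating $f_t$ is NP-hard. Indeed, for $x=d_E-\sum_{v\in Z}\chi_v$, the formula is satisfiable if and only if $x\in J_t(G)$ and $f_t(x)=w(E)-B$.

## 4 An algorithm under the four-point condition

In this section, we prove Theorem 1.4. The next lemma is the standard passage from a tree metric to an ultrametric (see [20]).

**Lemma 4.1.** *Suppose that $w$ satisfies the four-point condition on a clique $K$ with $|K|\ge3$. In polynomial time, we can find $\pi:K\to\mathbf R$, a laminar family $\mathcal L$ of proper subsets of $K$, and numbers $\mu_L>0$ for $L\in\mathcal L$ such that*
$$w(pq)=\pi(p)+\pi(q)+\sum_{L\in\mathcal L:\ p,q\in L}\mu_L\qquad(pq\in E(K)).$$

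*Proof.* Fix $o\in K$, and put $h(pq)=w(pq)-w(po)-w(qo)$ for distinct $p,q\in K-o$. Applying (1) to $p,q,r,o$ gives $h(pq)\ge\min\{h(pr),h(qr)\}$.

Let $\theta_0<\dots<\theta_k$ be the values of $h$. For each $j\ge1$, the relation "$p=q$ or $h(pq)\ge\theta_j$" is an equivalence relation on $K-o$. The classes of these relations form a laminar family $\mathcal L$. Let $\mu_L$ be the sum of $\theta_j-\theta_{j-1}$ over all $j$ for which $L$ is a class. Then $h(pq)=\theta_0+\sum_{L\ni p,q}\mu_L$. It remains to set $\pi(o)=-\theta_0/2$ and $\pi(p)=w(po)+\theta_0/2$ for $p\ne o$. ∎

We follow the scheme of Paluch and Wasylkiewicz [19], including their exchange for overlapping cliques. The new part is that their star-shaped gadget is replaced by a tree.

*Proof for Theorem 1.4.* We may delete edges of nonpositive weight. Every $(t+1)$-clique through $v$ lies in $E[v]$, which has at most $t+2$ elements. Hence the $(t+1)$-cliques can be listed in polynomial time, and two distinct ones that intersect share $t$ vertices. Scan them in nonincreasing order of total weight, and greedily select a vertex-disjoint family $\mathcal K$.

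We first show that it suffices to forbid the members of $\mathcal K$. Suppose that a $t$-matching $M$ contains no member of $\mathcal K$ but contains a clique $K$. Then $K=S+u$, and some $S+u'\in\mathcal K$ has at least the weight of $K$. Thus $w(u'v)\ge w(uv)$ for some $v\in S$. Since $M$ has no edge between $u'$ and $S$, we have $d_M(u')\le1$. Hence $M-uv+u'v$ is a $t$-matching of no smaller weight. Its component containing the new edge has at least $t+2$ vertices, so it contains fewer $(t+1)$-cliques than $M$ and no new one. Repeating this exchange removes them all.

By taking complements, we now seek a minimum weight $F\subseteq E$ that covers all vertices of degree $t+1$ and meets $E(K)$ for every $K\in\mathcal K$. For each $K\in\mathcal K$, apply Lemma 4.1 and add the following gadget to $G$, keeping all original edges.

- Create a vertex $K^-$, and two vertices $L^-,L^+$ for each $L\in\mathcal L$.
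- Join each $p\in K$ to $L^-$ by an edge of weight $\pi(p)$, where $L$ is the smallest member of $\mathcal L\cup\{K\}$ containing $p$.
- For each $L\in\mathcal L$, join $L^-$ and $L^+$ by two parallel edges of weight zero.
- For each $L\in\mathcal L$, join $L^+$ and $R^-$ by two parallel edges of weights $0$ and $\mu_L$, where $R$ is the parent of $L$ in $\mathcal L\cup\{K\}$.

We require degree exactly two at each new vertex, and degree at least one at each vertex that had degree $t+1$ in $G$. A minimum weight edge set of this multigraph with these degree bounds can be found in polynomial time [8].

In a solution, let $S\subseteq K$ be the set of vertices whose gadget edges are chosen. Since $L^-$ and $L^+$ have equal degrees, induction on $L$ shows that exactly $|S\cap L|$ chosen edges join $L^+$ to the vertex of its parent. The degree of $K^-$ then gives $|S|=2$. Conversely, every pair $S=\{p,q\}$ can occur, and by Lemma 4.1 its minimum cost within the gadget is $w(pq)$.

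Replacing the chosen edges of each gadget by the corresponding edge $pq$ gives a feasible $F$. Its weight is no larger, even if $pq$ was already chosen, because $w$ is positive. Conversely, any feasible $F$ gives a solution of the same weight: in each $K\in\mathcal K$, replace one edge of $F$ by its cheapest realization in the gadget. Thus we obtain an optimal $F$. ∎

## 5 M-concavity of $f_t$

In this section, we prove Theorem 1.5. As in [11, 12], we exchange edges along an alternating trail; related decomposition theorems for $t=2$ appear in [13, 18]. For $t\ge3$, a suitable trail need not exist, and we first isolate the obstruction.

Let $M$ and $N$ be $t$-matchings. Call the edges of $M\setminus N$ *red*, those of $N\setminus M$ *blue*, and those of $M\cap N$ *black*. An *alternating trail* is a walk with at least one edge whose edges are distinct and alternately red and blue. We use the same symbol for a trail and its edge set. A *terminal* is a vertex incident to exactly one edge of $M\cup N$, this edge being red or blue. A set $K$ of $t+1$ vertices is an *obstacle* if
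$$K\in\{M[v],N[v]\}\quad\text{for every }v\in K.$$

**Lemma 5.1.** *Let $M$ and $N$ be $t$-matchings with no obstacle, and suppose that $d_M(v)=d_N(v)$ for every nonterminal $v$. Then each terminal is joined to another terminal by an alternating trail $P$ such that $M\triangle P$ and $N\triangle P$ are $K_{t+1}$-free $t$-matchings.*

We first derive the theorem from this lemma.

*Proof for Theorem 1.5.* Suppose that $a,b,c,d$ violate (1) in a $(t+1)$-clique $K$. For $e\in E(K)$, let $x_e$ be the degree sequence of $E(K)-e$. No other edge set has this degree sequence, so $f_t(x_e)=w(E(K))-w(e)$.

Take $x=x_{ab}$, $y=x_{cd}$, and $s=\chi_a$. The $(x+s,y)$-increments are $\chi_b$, $-\chi_c$, and $-\chi_d$. The first leads out of $J_t(G)$. The other two give the pairs $(x_{bc},x_{ad})$ and $(x_{bd},x_{ac})$, both of total value less than $f_t(x)+f_t(y)$. Hence (M-EXC) fails.

Conversely, suppose that (1) holds on every $(t+1)$-clique. Let $x,y\in J_t(G)$, let $M$ and $N$ attain $f_t(x)$ and $f_t(y)$, and let $s$ be an $(x,y)$-increment.

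*Structure of obstacles.* An obstacle $K$ is a clique in $M\cup N$, and no black edge leaves it. Since $M$ and $N$ are $K_{t+1}$-free, $K$ contains a blue edge $ab$ and a red edge $cd$. Then $N[a]=N[b]=M[c]=M[d]=K$, whereas $M[a],M[b]\ne K$. In particular, the four vertices are distinct.

An edge $uv$ with $M[u]=N[v]=K$ is black. Hence $ac,ad,bc,bd$ are black, and every other vertex of $K$ has a black edge to $a$ or $c$. This gives the following.

**(B)** The black edges connect $K$, even after any one of $ac,ad,bc,bd$ is deleted.

Thus obstacles are components of $(V,M\cap N)$, and they are pairwise disjoint.

*Removal of obstacles.* In each obstacle, choose $a,b,c,d$ as above. By (1), after interchanging $c$ and $d$ if necessary, we have
$$w(ac)+w(bd)\le w(ab)+w(cd).\tag{4}$$
Delete $ab$ and $cd$. Add new vertices $n_1,n_2$, blue edges $an_1,bn_2$, and red edges $n_1d,n_2c$. This preserves the red and blue degrees of all original vertices.

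Next, attach $|x(v)-y(v)|$ pendant edges to each $v\in V$. They are blue if $x(v)>y(v)$, and their leaves then represent the increment $-\chi_v$. They are red if $x(v)<y(v)$, and their leaves then represent $\chi_v$.

Let $\hat M$ and $\hat N$ be the resulting $t$-matchings. Their terminals are the new leaves, and their degrees agree at all other vertices.

They have no obstacle. Indeed, a new vertex has degree at most $1<t$ in each of them, so an obstacle $K$ would lie in $V$. For $v\in V$, the set $\hat M[v]$ either equals $M[v]$ or contains a new vertex, and similarly for $\hat N[v]$. Hence $K$ would be an obstacle of $M$ and $N$. But its vertex $a$ satisfies $b\notin\hat M[a]\cup\hat N[a]$, a contradiction.

*The exchange.* Apply Lemma 5.1 to $\hat M$, $\hat N$, and a terminal representing $s$. The trail $P$ ends at a different terminal, which therefore represents an $(x+s,y)$-increment $s'$.

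Restrict $\hat M\triangle P$ and $\hat N\triangle P$ to $V$. In each former obstacle, redefine both sets on $\{a,b,c,d\}$ to contain five of the six edges, as in the following table. Call the results $M'$ and $N'$.

| Vertices among $n_1,n_2$ on $P$ | Edge missing from $M'$ | Edge missing from $N'$ |
|---|---|---|
| neither | $ab$ | $cd$ |
| $n_1$ only | $bd$ | $ac$ |
| $n_2$ only | $ac$ | $bd$ |
| both | $cd$ | $ab$ |

In each row, the five edges give $a,b,c,d$ the same degrees as the four black edges together with the edges to $n_1,n_2$ did. Hence $d_{M'}=x+s+s'$ and $d_{N'}=y-s-s'$, and both sets are $t$-matchings.

Suppose that $M'$ contains a $(t+1)$-clique $K^*$, which is then a component of $(V,M')$. If $K^*$ meets a former obstacle $K$, then $K^*=K$ by (B), contrary to the table. Otherwise $E(K^*)\subseteq\hat M\triangle P$, contrary to Lemma 5.1. Thus $M'$ is $K_{t+1}$-free, and so is $N'$ by the same argument.

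An edge not lying within one of the sets $\{a,b,c,d\}$ belongs to as many of $M',N'$ as of $M,N$. Within these sets, the total weight does not decrease, by (4). Therefore
$$f_t(x)+f_t(y)\le w(M')+w(N')\le f_t(x+s+s')+f_t(y-s-s').\qquad∎$$

It remains to prove Lemma 5.1.

### 5.1 Preliminaries for the proof

From now on, adjacency refers to $M\cup N$. A *trail* means an alternating trail $P=(v_0,\dots,v_l)$ that starts at the given terminal $v_0$. An *extension* of $P$ is a trail obtained by appending one edge.

For $0<i<l$, the edges $v_{i-1}v_i$ and $v_iv_{i+1}$ form a *pass* at $v_i$. A red or blue neighbor $u$ of $v$ is *used* at $v$ if $uv$ belongs to a pass at $v$, and is *free* at $v$ otherwise. When $v\notin\{v_0,v_l\}$, being used simply means that $uv\in P$. Every nonterminal has equally many free red and free blue neighbors.

Let $U_P(v)$ be the set of neighbors used at $v$, and put
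$$M_P[v]=M[v]\triangle U_P(v),\qquad N_P[v]=N[v]\triangle U_P(v).$$
Each of the four sets below contains $v$ and its black neighbors. Its other elements are as marked.

| | used red | free red | used blue | free blue |
|---|---|---|---|---|
| $M[v]$ | ✓ | ✓ | | |
| $N[v]$ | | | ✓ | ✓ |
| $M_P[v]$ | | ✓ | ✓ | |
| $N_P[v]$ | ✓ | | | ✓ |

**Definition 5.2.** A set $K$ of $t+1$ vertices is an *$M$-trap* of $P$ if $K\in\{M_P[v],N[v]\}$ for every $v\in K$. It is an *$N$-trap* of $P$ if $K\in\{N_P[v],M[v]\}$ for every $v\in K$. A trail is *safe* if it has no trap of either kind. A safe trail is *stuck* if it ends at a nonterminal and has no safe extension.

Every trap is a clique, and it contains no terminal because $t\ge2$. Extending a trail that ends at $z$ changes the four sets only at $z$. Hence we have the following.

**(C)** Let $P$ be a safe trail ending at $z$, and let $P'$ be an extension. Any $M$-trap of $P'$ equals $M_{P'}[z]$ and differs from $N[z]$. Any $N$-trap of $P'$ equals $N_{P'}[z]$ and differs from $M[z]$.

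We now describe stuck trails. The next lemma also holds with $M$ and $N$, and hence red and blue, interchanged.

**Lemma 5.3.** *Let $P$ be a stuck trail that ends at $z$ with a red edge. Then $z$ has a nonterminal blue neighbor $a$, with $za\notin P$, that has the following properties. Put $K=N[a]$ and $K'=N_P[a]$, so that $X=K\setminus K'$ and $Y=K'\setminus K$ are the sets of used blue and used red neighbors of $a$, respectively.*

*(a) $K\in\{M_P[v],N[v]\}$ for every $v\in K-z$.*

*(b) $Y\neq\emptyset$, and $zy\in P$ for every $y\in Y$. The set of red neighbors of $z$ is $Y+r$ for some $r\in X$. The vertex $z$ has exactly one neighbor $b$ outside $K\cup K'$, and $zb$ is a blue edge not in $P$.*

*(c) An edge between $X$ and $Y$ is neither black nor in $P$.*

*(d) Each $y\in Y$ is incident to at least two blue edges of $P$. Every blue edge of $P$ at $y$ leads outside $K\cup K'$.*

*(e) Among the free blue neighbors $u$ of $a$, exactly one satisfies $N[u]\ne N[a]$, namely $z$.*

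*Proof.* Let $pz$ be the last edge of $P$. Since $p$ is a free red neighbor of $z$, there are $k\ge1$ free blue neighbors $a_1,\dots,a_k$ of $z$. The extension $P_i$ by $za_i$ satisfies
$$M_{P_i}[z]=M_P[z]-p+a_i,\qquad N_{P_i}[z]=N_P[z]+p-a_i.$$
If $k=1$, these sets are $N[z]$ and $M[z]$, so $P_1$ is safe by (C). Hence $k\ge2$, and $z$ has a free red neighbor $r\ne p$.

At most one $P_i$ has an $M$-trap. Indeed, such a trap is $M_{P_i}[z]$, which contains $r$ and $z$. Since $z\notin N[r]$, it equals $M_P[r]$, and this determines $i$.

At most one $P_i$ has an $N$-trap. Suppose that $N_{P_i}[z]$ and $N_{P_j}[z]$ are $N$-traps of $P_i$ and $P_j$, where $i\ne j$. They are distinct and both contain $p$, so we may assume that they equal $M[p]$ and $N_P[p]$, respectively. Then $a_j\in M[p]\setminus N_P[p]$, so $pa_j$ is a red edge not in $P$. The first trap contains $a_j$, $z$, and $p$. This is impossible, because $z\notin M[a_j]$ and $p\notin N_P[a_j]$.

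Since $P$ is stuck, it follows that $k=2$. We can name the free blue neighbors $a$ and $b$ so that
$$K:=M_P[z]-p+a\quad\text{and}\quad K':=N_P[z]+p-b\tag{5}$$
are an $M$-trap of the extension by $za$ and an $N$-trap of the extension by $zb$, respectively. Both sets contain $a$ and $z$, while $z\notin M[a]\cup M_P[a]$. Thus $K=N[a]$ and $K'=N_P[a]$, as in the statement. Property (a) follows from the definition of a trap.

By (5), $Y$ consists of $p$ and the used red neighbors of $z$, and $X$ consists of $r$ and the used blue neighbors of $z$. The black neighbors of $z$ lie in $K\cap K'$, and $b\notin K\cup K'$. This proves (b).

Apply the table at the vertices of the two traps. We find that no black edge or blue edge of $P$ leaves $K$, no red edge of $P$ leaves $K'$, and no blue edge of $P$ lies within $K'$. An edge between $X$ and $Y$ leaves both $K$ and $K'$, which proves (c).

For $y\in Y$, the red edges $ya$ and $yz$ belong to two passes at $y$, each of which contains a blue edge. The other end of a blue edge of $P$ at $y$ is not in $K'$, because $y\in K'$. It is not in $K$, because $y\notin K$. This proves (d).

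Finally, let $u\ne z$ be a free blue neighbor of $a$. Then $u\in K$ and $a\notin M_P[u]$, so $N[u]=K$ by (a). On the other hand, $b\in N[z]\setminus K$. This proves (e). ∎

For each stuck trail $P$, fix a vertex $a$ as in Lemma 5.3 or its color-reversed version, and call it the *pivot* of $P$. By (b), $P$ has a pass at $a$. The shortest initial segment of $P$ containing all its passes at $a$ is the *critical segment* of $P$. A trail is *critical* if it is the critical segment of some stuck trail.

### 5.2 Proof for Lemma 5.1

The key step is that a critical extension can always be avoided.

**Lemma 5.4.** *If a safe trail $T$ has a critical extension, then it has an extension that is safe and not critical.*

*Proof.* Let the critical extension be the critical segment of a stuck trail $P$. By symmetry, assume that the last edge of $P$ is red, and use the notation of Lemma 5.3. Then $T$ ends at $a$, and the last pass of $P$ at $a$ consists of edges $ax$ and $ay$ with $x\in X$ and $y\in Y$. One of them is the last edge of $T$.

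With respect to $P$, the vertex $a$ has the free blue neighbor $z$. Hence it also has a free red neighbor $q$, and we have $aq\notin P$ and $q\notin K\cup K'$. Define $T'$ by appending $aq$ to $T$ if the last edge of $T$ is $xa$, and by appending $az$ if it is $ya$. At every vertex other than $a$, the passes of $T'$ are those of $T$, and they are also passes of $P$.

We first observe the following.

**(D)** No trap of $T'$ contains all of $a$, $z$, and $q$.

Indeed, otherwise $q$ is adjacent to $z$, so $q=b$ by (b). Then, with respect to $T'$, $a$ is a free red neighbor of $q$ and $z$ is a free blue neighbor of $q$. By the table, none of the four sets at $q$ contains both.

If $T'$ is the critical segment of a stuck trail $\tilde P$, then the pivot of $\tilde P$ is $a$, and $U_{\tilde P}(a)=U_{T'}(a)$. In that event, we write $\tilde z$ and $\tilde Y$ for the objects that Lemma 5.3, or its color-reversed version, associates with $\tilde P$. Thus $\tilde Y$ is the set of used neighbors of $a$ that have the color of the last edge of $\tilde P$.

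**Case 1: the last edge of $T$ is $xa$.** Here $U_{T'}(a)=X\cup(Y-y+q)$.

We show that $T'$ is safe. By (C), there are two sets to check. The set $N_{T'}[a]$ contains $a,z,q$, so it is not a trap by (D).

Suppose that $M_{T'}[a]$ is an $M$-trap. It contains $a$, $y$, and $r$. Since $a\notin N[y]$, it equals $M_T[y]$, and so $r\in M_T[y]$. By (c), the edge $yr$ is neither black nor in $P$, so it is red and $y\in M_P[r]$. But $z\notin N[r]$ and (a) give $M_P[r]=K$, which does not contain $y$. Hence $T'$ is safe.

Suppose that $T'$ is the critical segment of $\tilde P$.

- Let the last edge of $\tilde P$ be red. With respect to $\tilde P$, the vertex $z$ is a free blue neighbor of $a$, and $N[z]\ne N[a]$. Thus $\tilde z=z$ by (e) for $\tilde P$. Since $q\in\tilde Y$, the edge $zq$ is red by (b) for $\tilde P$. This contradicts (b) for $P$, because $q\notin K\cup K'$.
- Let the last edge of $\tilde P$ be blue. Then $\tilde Y=X$. With respect to $\tilde P$, the vertex $y$ is a free red neighbor of $a$, and $z\in M[y]\setminus M[a]$. Thus $\tilde z=y$ by (e) for $\tilde P$. By (b) for $\tilde P$, the vertex $y$ has only one blue neighbor outside $X$. This contradicts (d) for $P$.

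**Case 2: the last edge of $T$ is $ya$.** Here $U_{T'}(a)=(X-x+z)\cup Y$.

The set $M_{T'}[a]$ contains $a,z,q$, so it is not a trap by (D).

Suppose that $N_{T'}[a]=K'-z+x$ is an $N$-trap. It contains $y$ but not $z$, whereas $z\in M[y]$. Hence it equals $N_T[y]$, and so $z$ is free at $y$ with respect to $T$. By (b), some pass of $P$ at $y$ consists of $yz$ and a blue edge $yu$. This pass is not a pass of $T$, so $u$ is also free at $y$ with respect to $T$. Therefore $u\in N_T[y]\subseteq K\cup K'$, contrary to (d). By (C), $T'$ is safe.

Suppose that $T'$ is the critical segment of $\tilde P$.

- Let the last edge of $\tilde P$ be red. Then $\tilde Y=Y$. The free blue neighbors of $a$ for $\tilde P$ are those for $P$, with $z$ replaced by $x$. Applying (e) to both trails gives $\tilde z=x$ and $N[x]\ne K$. Thus $M_P[x]=K$ by (a). The edge $xy$ is red by (b) for $\tilde P$, and it is not in $P$ by (c). Hence $y\in M_P[x]=K$, a contradiction.
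- Let the last edge of $\tilde P$ be blue. Then $z\in\tilde Y$. By (d) for $\tilde P$, the vertex $z$ has at least two red neighbors outside $M[a]$. But by (b) for $P$, its red neighbors form the set $Y+r$, and $Y\subseteq M[a]$. This is a contradiction.

In both cases, $T'$ is safe and not critical. ∎

*Proof for Lemma 5.1.* Consider the trails all of whose initial segments, including the trail itself, are safe and not critical. The one-edge trail is among them: it has no pass, so it is not critical and any trap of it would be an obstacle. Let $T$ be a longest such trail.

Suppose that $T$ ends at a nonterminal. It is not stuck, because a stuck trail has a critical initial segment. Hence it has a safe extension, which must be critical by the choice of $T$. Lemma 5.4 then gives an extension that is safe and not critical, a contradiction.

Thus $T$ ends at a terminal. This terminal differs from $v_0$, since $v_0$ has only one incident edge. The sets $M\triangle T$ and $N\triangle T$ are $t$-matchings, and at every nonterminal $v$ we have $(M\triangle T)[v]=M_T[v]$ and $(N\triangle T)[v]=N_T[v]$. A $(t+1)$-clique in either set would therefore be a trap of $T$. Since $T$ is safe, both sets are $K_{t+1}$-free. This proves Lemma 5.1, and with it Theorem 1.5. ∎
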